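\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{deff}{Definition}
\newtheorem{ex}{Example}
\DeclareMathOperator{\sign}{sign}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\carre}{\hfill$\blacksquare$}

\title{\LARGE\bf A Short Proof of the Zero Forcing Condition for
Controllability of Real Eigenvalues in Signed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns linear networks whose weights are known only by their
signs. Mousavi, Haeri, and Mesbahi showed that the positive, negative, or
zero eigenvalues of such a network are controllable whenever the control
nodes form a signed zero forcing set of the corresponding kind. We give a
shorter proof of their theorem under the same hypotheses. The earlier
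arguments carry sign relations between the marked nodes through the
forcing game. Ours fixes the sign of an eigenvector once and examines the
first move that disagrees with it. At that move, a nonempty sum of nonzero
numbers of one sign would have to vanish. The controllability condition
for networks with real spectrum and the bounds on geometric multiplicities
of real eigenvalues follow at once.
\end{abstract}

\section{Introduction}

In many networked systems one knows which nodes interact, but not how
strongly. It is then natural to ask for control nodes that make the
network controllable for every admissible choice of weights. This is the
problem of strong structural controllability \cite{mayeda}. When only the
zero-nonzero pattern of the weights is prescribed, its solutions are
described by zero forcing sets \cite{monshizadeh,trefois}.

In a signed network, each interaction is also known to be positive or
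negative. Controllability of all systems with a given sign pattern was
studied by algebraic methods in \cite{johnson,tsatsomeros} and, for systems
with real eigenvalues, in \cite{hartung}.

Zero forcing came to control theory from the minimum rank problem
\cite{aim}. Goldberg and Berman \cite{gb} adapted it to sign patterns by
letting white nodes carry a mark $+$ or $-$. Mousavi, Haeri, and Mesbahi
\cite{mhm} played this game on a signed graph and on two looped versions of
it. Their main result \cite[Theorem~2]{mhm} is that the three games certify
controllability of the zero, positive, and negative eigenvalues.

We know of two proofs that the game gives a valid certificate. The one in
\cite[Section~4]{gb} is an induction with a three-part hypothesis on a null
vector: its entries vanish at black nodes, have nonnegative product at any
two equally marked nodes, and have nonpositive product at any two
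oppositely marked nodes. The hypothesis is re-established after each of
the four clauses of the rule, and the third clause is split into four
further cases. The proof of \cite[Lemma~1]{mhm} follows the same plan and
renormalizes signs inside the induction step.

The contribution of this note is a proof that does without this
bookkeeping. We watch only the support of the vector. The first node of
the support to be marked blocks every later arbitrary mark for as long as
it stays white, so the sign of the vector needs to be chosen only once.
After that choice, no two marks have to be compared, and the other three
clauses all lead to the same contradiction. The only result we use without
proof is the Popov--Belevitch--Hautus (PBH) test.

Two ingredients are borrowed. The idea that forcing cannot enter the
support of a null vector is known for unsigned games. It is used by Butler,
Grout, and Hall \cite[proof of Theorem~6]{bgh}, and it connects null
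vectors with forts \cite{bfh,cameron}. The use of an equation whose terms
all have one sign is standard for sign patterns \cite{bs} and is the basis
of the rule in \cite{gb}. What we add is the single choice of sign, which
makes the support argument work in the presence of marks.

\section{Preliminaries}

Let $V=\{1,\ldots,n\}$. For a vector $\nu$ and a set $Z\subseteq V$, we
write $\nu_Z$ for the restriction of $\nu$ to $Z$. The signs $+$ and $-$
are multiplied as the numbers $1$ and $-1$.

A \emph{sign pattern} $P$ is an $n\times n$ array with entries $+$, $-$,
or $0$, except that a diagonal entry may also be the unspecified symbol
$?$. It defines a \emph{signed graph} $G$ on $V$, in which $u$ is an
\emph{out-neighbor} of $v$ exactly when $P_{uv}\neq0$; here $u=v$ is
allowed. The \emph{qualitative class} $\Q(G)$ consists of the real matrices
$A$ with $\sign(A_{uv})=P_{uv}$ whenever $P_{uv}\neq{?}$. For undirected
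graphs, \cite{mhm} keeps only the symmetric members of this class. Our
statements hold for each member separately, so they cover that convention
too.

For a sign $s$, the \emph{looped graph} $G^{s}$ is obtained by changing the
diagonal of $P$: entries $0$ and $s$ become $s$, and entries $-s$ and $?$
become $?$. This is the effect of adding a number of sign $s$ to each
diagonal entry. Hence, for $A\in\Q(G)$ and real $\lambda$,
\begin{equation}
A-\lambda I\in
\begin{cases}
\Q(G^-) & \text{if } \lambda>0,\\
\Q(G^+) & \text{if } \lambda<0,\\
\Q(G)   & \text{if } \lambda=0.
\end{cases}
\label{shift}
\end{equation}

\subsection{Problem Formulation}

We study the network $\dot x=Ax+Bu$, where $A\in\Q(G)$ and the columns of
$B$ are the standard basis vectors indexed by a set $V_C\subseteq V$ of
\emph{control nodes}. An eigenvalue of $A$ is \emph{controllable} if it is
not an eigenvalue of the uncontrollable block in the Kalman decomposition
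of $(A,B)$. The pair $(A,B)$ is controllable exactly when all eigenvalues
of $A$ are.

\begin{pro}[PBH test \cite{sontag}]
An eigenvalue $\lambda$ of $A$ is controllable if and only if $\nu=0$ is
the only solution in $\mathbb{C}^n$ of $\nu^T(A-\lambda I)=0$ and
$\nu^TB=0$.
\label{pbh}
\end{pro}

For our $B$, the second equation says $\nu_{V_C}=0$. When $\lambda$ is
real, it suffices to consider real $\nu$, since the real and imaginary
parts of a solution are solutions.

\section{Zero Forcing Games}

We recall the game of \cite{gb} in the form used in \cite{mhm}. At the
start, the nodes of a set $Z$ are black and all others are white and
unmarked. A white node $u$ may later receive a mark $m(u)\in\{+,-\}$, which
it keeps until it turns black. Black nodes stay black.

Let $W(v)$ be the current set of white out-neighbors of $v$. Call $v$
\emph{eligible} if it is black or $P_{vv}\neq{?}$. For an eligible $v$, we
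have $P_{uv}\in\{+,-\}$ for every $u\in W(v)$, and for each sign $s$ we put
\[
W_s(v)=\{u\in W(v): u \text{ is marked},\ m(u)P_{uv}=s\}.
\]

\emph{\textbf{Signing and coloring rule:}} A move applies one of the
following clauses, where $v$ is eligible and $s\in\{+,-\}$.
\begin{enumerate}
\item If $W(v)=\{w\}$, blacken $w$.
\item If $W(v)=W_s(v)$, blacken every node of $W(v)$.
\item If $W(v)=W_s(v)\cup\{w\}$, where $w$ is unmarked and
$W_s(v)\neq\emptyset$, give $w$ the mark $-sP_{wv}$.
\item If no white node is marked, give any one white node the mark $+$.
\end{enumerate}

\begin{deff}
The set $Z$ is a \emph{signed zero forcing set} of $G$ if some sequence of
moves starting from $Z$ blackens every node. It is a \emph{positive signed
zero forcing set} of $G$ if it is a signed zero forcing set of $G^-$, and a
\emph{negative} one if it is a signed zero forcing set of $G^+$.
\end{deff}

\begin{ex}
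Take $Z=\{1,2\}$ and
\[
P=\begin{bmatrix}
? & 0 & + & +\\
0 & ? & + & -\\
+ & + & ? & 0\\
+ & - & 0 & ?
\end{bmatrix}.
\]
Clause 4 marks node 3 with $+$. Clause 3 at $v=1$ then marks node 4 with
$-$, and clause 2 at $v=2$ blackens both. Since $G^+=G^-=G$, the set $Z$ is
a forcing set of all three kinds.
\label{cycle}
\end{ex}

\section{Strong Structural Controllability}

All of the work is in the following lemma. Its statement underlies both
\cite[Theorem~3.2]{gb} and \cite[Theorem~2]{mhm}; we prove it directly from
the rule.

\begin{lem}
Let $Z$ be a signed zero forcing set of a signed graph $G$, and let
$M\in\Q(G)$. If $\nu\in\mathbb{R}^n$ satisfies $\nu^TM=0$ and $\nu_Z=0$,
then $\nu=0$.
\label{key}
\end{lem}

\textit{Proof.} Suppose that $S=\{u:\nu_u\neq0\}$ is nonempty, and fix a
sequence of moves that blackens every node. If it marks any node of $S$,
let $r$ be the first one marked, and replace $\nu$ by $-\nu$ if necessary
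so that $m(r)=\sign(\nu_r)$.

Call a move an \emph{error} if it blackens some $w\in S$ or gives some
$w\in S$ the mark $-\sign(\nu_w)$. Since $S$ starts white and ends black,
there is a first error, say at $w$. Just before it, all nodes of $S$ are
white, and every marked $u\in S$ has $m(u)=\sign(\nu_u)$.

This move does not use clause 4. Indeed, an erroneous mark can only come
after the mark of $r$, and $r$, being still white, blocks that clause. So
the move uses clause 1, 2, or 3 at an eligible node $v$ with $w\in W(v)$.
As all of $S$ is white, column $v$ of $\nu^TM=0$ reads
\begin{equation}
\sum_{u\in S\cap W(v)}\nu_uM_{uv}=0.
\label{column}
\end{equation}
Every term is nonzero, $w$ contributes a term, and each term with
$u\in W_s(v)$ has sign $m(u)P_{uv}=s$. Under clause 1 there is only one
term. Under clause 2 all terms have sign $s$. Under clause 3 they do too,
because the mark $-sP_{wv}$ is erroneous, which means
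$\sign(\nu_w)=sP_{wv}$. Thus the sum in (\ref{column}) is nonzero, a
contradiction. \carre

The main theorem follows for all three signs of $\lambda$ together.

\begin{theo}[{\cite[Theorem~2]{mhm}}]
Let $G$ be a signed graph, let $A\in\Q(G)$, and let $\lambda$ be a real
eigenvalue of $A$. Then $\lambda$ is controllable in each of the following
cases:
\begin{itemize}
\item $\lambda>0$ and $V_C$ is a positive signed zero forcing set of $G$;
\item $\lambda<0$ and $V_C$ is a negative signed zero forcing set of $G$;
\item $\lambda=0$ and $V_C$ is a signed zero forcing set of $G$.
\end{itemize}
\label{main}
\end{theo}

\textit{Proof.} By (\ref{shift}), Lemma~\ref{key} applies with
$M=A-\lambda I$ and $Z=V_C$ on the graph $G^-$, $G^+$, or $G$,
respectively. Its conclusion is the condition of Proposition~\ref{pbh} for
real vectors. \carre

The two remaining results of \cite{mhm} are deduced as they are there.

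\begin{theo}[{\cite[Theorem~3]{mhm}}]
If $V_C$ is a forcing set of $G$ of all three kinds, then $(A,B)$ is
controllable for every $A\in\Q(G)$ whose eigenvalues are all real.
\label{real}
\end{theo}

\textit{Proof.} Theorem~\ref{main} covers every eigenvalue of $A$. \carre

\begin{ex}
For the pattern of Example~\ref{cycle} and $V_C=\{1,2\}$,
Theorem~\ref{real} shows that every symmetric $A\in\Q(G)$ gives a
controllable network. Now change both entries $-$ of that pattern to $+$.
The new class contains the adjacency matrix of a 4-cycle, with null vector
$\nu=(0,0,1,-1)^T$. The first two moves of Example~\ref{cycle} are still
legal, and they write the signs of $\nu$ on $S=\{3,4\}$, with $r=3$. The
game then stops, for the reasons seen in the proof of Lemma~\ref{key}: the
mark on $r$ blocks clause 4, and at both eligible nodes the sum
(\ref{column}) has terms of opposite signs.
\end{ex}

\begin{pro}[{\cite[Proposition~2]{mhm}}]
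Let $A\in\Q(G)$. If $Z$ is a positive (resp., negative) signed zero forcing
set of $G$, then each positive (resp., negative) eigenvalue of $A$ has
geometric multiplicity at most $|Z|$.
\end{pro}

\textit{Proof.} By (\ref{shift}) and Lemma~\ref{key}, the linear map
$\nu\mapsto\nu_Z$ is injective on the real left eigenspace of that
eigenvalue. \carre

With $\lambda=0$ and a signed zero forcing set $Z$, the same line gives the
nullity bound of \cite[Theorem~3.2]{gb}.

\section{Conclusion}

The signed zero forcing condition of \cite{mhm} for real eigenvalues has
been proved from one choice of sign and one column of the eigenvector
equation. Restricting attention to the support removes zero terms and weak
inequalities. Fixing the sign at the first marked node of the support
removes the relations between marks. Stopping at the first error removes
the need to restore those relations after each move. The argument applies
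to directed and undirected graphs, with or without unspecified self-loops.

\end{document}
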